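\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\title{Few coalition weights and small linear representations of games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{cor}{Corollary}[section]

\DeclareMathOperator{\vol}{vol}

\begin{document}
\maketitle

\begin{abstract}
A linear representation $v(S)=f(\sum_{j\in S}a_j)$ of a TU game can be measured by its total weight or by the number $D$ of distinct coalition weights. We ask how small the total weight can be made, with nonnegative integer weights, when $D$ is given. If $f$ is nondecreasing and has to remain so, as in a weighted voting game, the worst case is $D\cdot\Theta(\sqrt d)^d$, where $d\le\log_2D$ is the largest size of a coalition whose subsets have distinct weights. In terms of $D$ alone, it is $D^{\frac12\log_2\log_2D\pm O(1)}$. If $f$ may be replaced by an arbitrary function, total weight $O(nD^{1.585})$ suffices for $n$ players, while some games with $n=O(\log D)$ need $\Omega(D^{1+\varepsilon})$ for a fixed $\varepsilon>0$. For integer input, weights meeting the upper bounds can be found in time polynomial in $D$ and the input size.
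\end{abstract}

\section{Introduction}
The cost of calculating a Shapley value depends on how the game is written down. For weighted voting games, the method of \citet{mann} takes time polynomial in the number of players $n$ and their total weight $K$. \citet{illes} extended this to every game with a \textit{linear representation}, in which the value of a coalition is a function $f$ of the sum of the weights of its members.

Two measures of the size of a representation appear in \cite{illes}. The running times are stated in terms of $K$. The number $D$ of distinct coalition weights, on the other hand, decides whether a representation is called trivial, and it governs the sparse version of the algorithm \cite[Section 6.1]{illes}, which stores only the weights that occur. We always have $D\le K+1$, and for a fixed representation $K$ can be arbitrarily large compared to $D$. However, a game has many representations. \textit{If one of them has few coalition weights, does another one have small total weight?} The answer depends on what we require of the new function $f$.

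The classical bounds on weights depend on $n$. \citet{muroga} showed that a voting game has integer weights of size $2^{O(n)}n^{n/2}$, and \citet{hastad} and \citet{alonvu} proved that the factor $n^{n/2}$ is necessary. \citet{franktardos} and \citet{eisenbrand} reduce weights while preserving all comparisons between coalitions, also with bounds in terms of $n$. Let $d$ be the largest size of a coalition whose subsets have distinct weights, so that $2^d\le D$. Eliminating all but $d$ variables and applying Cramer's rule gives total weight about $n^dd^{d/2}$, which is $D^{O(\log n)}$. Additive combinatorics gives structural information when $D$ is very small. For $D\le n^C$ with $C$ fixed, \citet{nguyenvu} place most of the weights in a small generalized arithmetic progression, and for distinct weights with $D=O(n^2)$, \citet{cdk} give a characterization that is sharp up to constants. Finally, if the order of the coalition weights may be destroyed, then reduction modulo a prime gives total weight $n^{O(1)}D^2$ (see \citet[Lemma 2.2]{akkn}).

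Our main result is that any nonnegative real weights can be replaced by integers that order the coalitions in exactly the same way and have total weight at most
\[(300\sqrt d)^d\cdot D.\]
The bound is linear in $D$ and does not involve the number of players. Apart from the constant $300$, it is optimal for all $d$ and $D\ge2^d$, even if only one voting game has to be preserved. It follows that the worst case for nondecreasing $f$ is $D^{\frac12\log_2\log_2D\pm O(1)}$. In other words, the classical bound $2^{O(n)}n^{n/2}$ remains true when $n$ is replaced by $\log_2D$.

For arbitrary $f$ we lower the exponent of $D$ from $2$ to $\log_23<1.585$. We also show that it cannot be lowered to $1$. We do not determine the best exponent in this case.

Section 2 collects two geometric tools, and in Section 3 we prove a growth estimate for coalition weights that is behind both upper bounds. Section 4 deals with nondecreasing functions and Section 5 with arbitrary ones. In Section 6 we consider sums of games and give examples that mark the limits of the results.

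\section{Preliminaries}
A TU game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, where $N=\{1,\dots,n\}$. For $x\in\mathbb R^N$ and $S\subseteq N$ we write $x_S=\sum_{j\in S}x_j$. We let $0\in\mathbb N$, and logarithms are to base $2$. A norm is Euclidean if it comes from an inner product. Both lemmas of this section are known, and we include their short proofs.

\subsection{Rounding}
\begin{lemma}\label{lem:round}
Let $\|\cdot\|$ be a Euclidean norm on $\mathbb R^d$, let $u_0,\dots,u_m\in\mathbb R^d$ and let $\lambda_1,\dots,\lambda_m\in\mathbb R$. There are $\lambda_i'\in\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$ such that
\[\Big\|u_0+\sum_{i=1}^m(\lambda_i-\lambda_i')u_i\Big\|^2\le\|u_0\|^2+\frac14\sum_{i=1}^m\|u_i\|^2.\]
\end{lemma}
\begin{proof}
Choose the $\lambda_i'$ independently at random with means $\lambda_i$. Their variances are at most $1/4$ and the mixed terms have mean zero, so the inequality holds in expectation.
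\end{proof}

\subsection{Zonotopes}
The next lemma combines the position of \citet{lewis} with a volume estimate of \citet{ball}.

\begin{lemma}\label{lem:zonotope}
Let $z_1,\dots,z_n$ span $\mathbb R^d$ and let $Z=\{\sum_jx_jz_j\ |\ x\in[-1,1]^n\}$. There is a Euclidean norm whose unit ball $E$ satisfies $Z\subseteq E$ and $\vol E\le(\pi e/2)^{d/2}\vol Z$.
\end{lemma}
\begin{proof}
We may discard zero vectors and apply any invertible linear map. The function $T\mapsto\sum_j\|Tz_j\|_2$ is a norm on matrices, so it has a minimum subject to $\det T=1$. We may assume that this is attained at the identity. Write $z_j=c_ju_j$ with $c_j>0$ and $\|u_j\|_2=1$. Differentiating along $T=\exp(tH)$ shows that $\sum_jc_ju_j^\top Hu_j=0$ whenever $H$ has trace zero. Hence $\sum_jc_ju_ju_j^\top$ is a multiple of the identity, and after scaling it is the identity. Taking traces gives $\sum_jc_j=d$.

For $y\in Z$ and a unit vector $\xi$, the Cauchy--Schwarz inequality gives $\xi\cdot y\le\sum_jc_j|\xi\cdot u_j|\le\sqrt d$. So $Z$ lies in the ball $E$ of radius $\sqrt d$, which has volume at most $(2\pi e)^{d/2}$. For a $d$-element set $J$ of indices let $\delta_J=|\det(u_j)_{j\in J}|\le1$. By the volume formula for zonotopes and the Cauchy--Binet formula,
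\[\vol Z=2^d\sum_J\delta_J\prod_{j\in J}c_j\ge2^d\sum_J\delta_J^2\prod_{j\in J}c_j=2^d\det\Big(\sum_jc_ju_ju_j^\top\Big)=2^d.\qedhere\]
\end{proof}

\section{Coalition weights}
A \textit{weighting} is a nonzero vector $a\in\mathbb R^N$ with nonnegative coordinates. Its total weight is $a_N$. We write
\[\Sigma(a)=\{a_S\ |\ S\subseteq N\}\qquad\text{and}\qquad D(a)=|\Sigma(a)|.\]

\begin{defi}
A representation of a game $v$ is a pair $(f,a)$, where $a$ is a weighting and $v(S)=f(a_S)$ for all $S\subseteq N$. It is a linear representation if $a\in\mathbb N^N$, and it is monotone if $f$ is nondecreasing.
\end{defi}

Linear representations are those of \cite{illes}, except that we do not restrict the values of $f$. A weighted voting game has $v(S)=1$ if $a_S\ge q$ and $v(S)=0$ otherwise, for a quota $0<q\le a_N$. Giving a monotone linear representation of it is the same as giving integer voting weights for it.

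\begin{defi}
A relation of $a$ is a vector $\rho\in\{-1,0,1\}^N$ with $a\cdot\rho=0$. A coalition is dissociated if it does not contain the support of a nonzero relation. The dimension $d(a)$ is the largest size of a dissociated coalition.
\end{defi}

Equivalently, a coalition is dissociated if its subsets have distinct weights, that is, if the representation restricted to it is trivial in the sense of \cite{illes}. Therefore $1\le d(a)\le\log D(a)$. This is the usual additive dimension; see \citet{shkredov} and \citet{bedert} for other estimates that connect it to the number of sums.

\begin{rem}\label{rem:span}
Let $B$ be a dissociated coalition of size $d(a)$ and let $j\notin B$. Some nonzero relation $\rho$ is supported in $B\cup\{j\}$, and necessarily $\rho_j\ne0$. It expresses $a_j$ as a combination of the weights in $B$ with coefficients in $\{-1,0,1\}$.
\end{rem}

We need to know how many weights occur if each player can be counted up to $k$ times. For an integer $k\ge1$ let
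\[\Sigma_k(a)=\big\{a\cdot x\ |\ x\in\{0,1,\dots,k\}^N\big\}.\]
We first solve a counting problem in the cube. Call $y\in\{0,1\}^n$ a \textit{corner} of $x\in\{0,\dots,k\}^n$ if $y_j=0$ whenever $x_j=0$, and $y_j=1$ whenever $x_j=k$. For $Y\subseteq\{0,1\}^n$ let $Y^{[k]}$ be the set of those $x$ all of whose corners are in $Y$. As usual, $Y$ \textit{shatters} a set $J$ of coordinates if its projection to $J$ is all of $\{0,1\}^J$. The following lemma is a weighted count of the subcubes of $Y$, in the spirit of the edge count of \citet{hlw}.

\begin{lemma}\label{lem:cube}
If $Y\subseteq\{0,1\}^n$ shatters no set of more than $h$ coordinates, then
\[|Y^{[k]}|\le k^h|Y|\qquad\text{and}\qquad|Y^{[2]}|\le|Y|^{\log3}.\]
\end{lemma}
\begin{proof}
We use induction on $n$. The cases $n=0$ and $Y=\emptyset$ are clear. Let $Y_0,Y_1\subseteq\{0,1\}^{n-1}$ be the sections of $Y$ by the last coordinate, and put $U=Y_0\cup Y_1$ and $V=Y_0\cap Y_1$. Then $|U|+|V|=|Y|$, and we have $Y_0^{[k]}\cap Y_1^{[k]}=V^{[k]}$ and $Y_0^{[k]}\cup Y_1^{[k]}\subseteq U^{[k]}$. Splitting by the value of $x_n$ gives
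\begin{equation}\label{eq:split}
|Y^{[k]}|=|Y_0^{[k]}|+|Y_1^{[k]}|+(k-1)|V^{[k]}|\le|U^{[k]}|+k|V^{[k]}|.
\end{equation}
A set shattered by $U$ is shattered by $Y$, and if $V$ shatters $J$, then $Y$ shatters $J\cup\{n\}$. So the right side of \eqref{eq:split} is at most $k^h|U|+k\cdot k^{h-1}|V|=k^h|Y|$.

Let $\gamma=\log3$. For $k=2$ the right side is at most $|U|^\gamma+2|V|^\gamma$. It remains to note that $s^\gamma+2t^\gamma\le(s+t)^\gamma$ for $s\ge t\ge0$. Indeed, equality holds for $s=t$, and $(s+t)^\gamma-s^\gamma$ is nondecreasing in $s$.
\end{proof}

\begin{lemma}\label{lem:growth}
For every weighting $a$ and every integer $k\ge1$,
\[|\Sigma_k(a)|\le k^{d(a)}D(a)\qquad\text{and}\qquad|\Sigma_2(a)|\le D(a)^{\log3}.\]
\end{lemma}
\begin{proof}
For each $\sigma\in\Sigma(a)$ take the lexicographically smallest $y\in\{0,1\}^N$ with $a\cdot y=\sigma$. Let $Y$ be the set of these $D(a)$ vectors. Call a nonzero relation positive if its first nonzero coordinate is $1$. A vector $y\in\{0,1\}^N$ is outside $Y$ exactly when $y-\rho\in\{0,1\}^N$ for some positive relation $\rho$.

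If $Y$ shattered the support of a positive relation $\rho$, then some $y\in Y$ would have $y_j=1$ where $\rho_j=1$ and $y_j=0$ where $\rho_j=-1$. This would give $y-\rho\in\{0,1\}^N$, which is impossible. So every shattered set is dissociated, and Lemma \ref{lem:cube} applies with $h=d(a)$.

It suffices to show that $|\Sigma_k(a)|\le|Y^{[k]}|$. For $\sigma\in\Sigma_k(a)$ take the lexicographically smallest $x\in\{0,\dots,k\}^N$ with $a\cdot x=\sigma$. Suppose that $x$ has a corner $y\notin Y$, and let $\rho$ be a positive relation with $y-\rho\in\{0,1\}^N$. If $\rho_j=1$, then $y_j=1$, so $x_j>0$. If $\rho_j=-1$, then $y_j=0$, so $x_j<k$. Thus $x-\rho\in\{0,\dots,k\}^N$, contrary to the choice of $x$. Hence $x\in Y^{[k]}$.
\end{proof}

\section{Monotone representations}
Two weightings $a$ and $b$ are \textit{equivalent} if $a_S\le a_T\Longleftrightarrow b_S\le b_T$ for all $S,T\subseteq N$. In this case a monotone representation $(f,a)$ gives a monotone representation $(g,b)$ of the same game, with $g(b_S)=f(a_S)$. So we look for a small integer weighting equivalent to a given one.

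\subsection{Rigid weightings}
We begin with the weightings that are determined, up to scaling, by their ties.

\begin{defi}
A weighting $b\in\mathbb N^N$ is rigid if its coordinates have greatest common divisor $1$ and its relations span the hyperplane $b^\perp=\{x\in\mathbb R^N\ |\ b\cdot x=0\}$.
\end{defi}

A rigid weighting cannot be reduced, so we have to prove that it is already small. The plan is to cover $\{0,\dots,b_N\}$ by $2^{O(d)}$ translates of $\Sigma_{4k}(b)$, where $k$ is about $\sqrt d$, and to apply Lemma~\ref{lem:growth}.

\begin{lemma}\label{lem:rigid}
Let $b$ be a rigid weighting, $d=d(b)$ and $k=\lceil\sqrt d\rceil$. Then $b_N<(100k)^dD(b)$.
\end{lemma}
\begin{proof}
Write $K=b_N$. Fix a dissociated coalition $B$ of size $d$, identify $\mathbb R^B$ with $\mathbb R^d$, and let $\varphi(y)=\sum_{i\in B}b_iy_i$. By Remark \ref{rem:span}, there are $z_j\in\{-1,0,1\}^d$ with $\varphi(z_j)=b_j$ for all $j\in N$. For $j\in B$ we take the unit vectors. Let $A$ be the $d\times n$ matrix with columns $z_j$. Then $A$ has rank $d$ and
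\[\varphi(Ax)=b\cdot x\qquad\text{for all }x\in\mathbb R^N.\]
Let $Z=A[-1,1]^N$, and let $\|\cdot\|$ be the norm given by Lemma \ref{lem:zonotope}, with unit ball $E\supseteq Z$.

\medskip\noindent\textit{Step 1. For each $t\in\{0,\dots,K\}$ there is a $y^{t}\in\mathbb Z^d$ with $\varphi(y^t)=t$ and $\|y^t\|\le k$.}

Since $A$ is onto, $\ker\varphi=A(b^\perp)$. By rigidity, this kernel has a basis $u_1,\dots,u_{d-1}$ consisting of images of relations, and these lie in $Z\cap\mathbb Z^d$. As the weights have greatest common divisor $1$, there is a $y\in\mathbb Z^d$ with $\varphi(y)=t$. The point $u_0=\frac tK\sum_jz_j$ is in $Z$ and also has $\varphi(u_0)=t$. Hence $y=u_0+\sum_{i=1}^{d-1}\lambda_iu_i$ for some reals $\lambda_i$. With the integers $\lambda_i'$ of Lemma \ref{lem:round}, the point $y^t=y-\sum_i\lambda_i'u_i$ is integral, $\varphi(y^t)=t$, and
\[\|y^t\|^2\le1+\frac{d-1}4\le k^2.\]

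\medskip\noindent\textit{Step 2. We have $K+1\le3^d(\pi e/2)^{d/2}\,|\varphi(kZ\cap\mathbb Z^d)|$.}

Choose a maximal set $P\subseteq\{y^0,\dots,y^K\}$ for which the bodies $y+\frac k2Z$ $(y\in P)$ are pairwise disjoint. They all lie in $\frac{3k}2E$, so
\[|P|\le3^d\,\frac{\vol E}{\vol Z}\le3^d(\pi e/2)^{d/2}.\]
By maximality, every $y^t$ differs from a point of $P$ by an element of $kZ\cap\mathbb Z^d$. Applying $\varphi$, we get $\{0,\dots,K\}\subseteq\varphi(P)+\varphi(kZ\cap\mathbb Z^d)$.

\medskip\noindent\textit{Step 3. We have $|\varphi(kZ\cap\mathbb Z^d)|\le(16k)^dD(b)$.}

Let $y\in kZ\cap\mathbb Z^d$ and let $x$ be a vertex of the polytope $\{x\in[-k,k]^N\ |\ Ax=y\}$. At most $d$ coordinates of $x$ differ from $\pm k$. We round these by Lemma \ref{lem:round}, this time for the standard norm, in which $\|z_j\|_2^2\le d$. We obtain $x'\in\{-k,\dots,k\}^N$ such that the integer vector $w=y-Ax'$ satisfies $\|w\|_2\le d/2$. Consequently $\|w\|_1\le kd/2$.

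Round the coordinates of $w/k$ towards zero to get $q\in\mathbb Z^d$, and put $r=w-kq$. Then $\|q\|_1\le d/2$ and $\|r\|_\infty<k$. If we extend $r$ by zeros outside $B$, then
\[\varphi(y)=b\cdot(x'+r)+k\varphi(q),\qquad\text{where }x'+r\in\{-2k,\dots,2k\}^N.\]
The first term lies in a fixed translate of $\Sigma_{4k}(b)$, so by Lemma \ref{lem:growth} it takes at most $(4k)^dD(b)$ values. The number of possible vectors $q$ is at most
\[\sum_{q\in\mathbb Z^d}4^{d/2-\|q\|_1}=2^d(5/3)^d<4^d.\]
This proves Step 3. The lemma follows from Steps 2 and 3, as $48\sqrt{\pi e/2}<100$.
\end{proof}

\subsection{Algorithm and upper bound}
To pass to arbitrary weightings we add up extreme rays of a cone, a familiar device in weight reduction (see \cite{eisenbrand}). What matters here is that the rays are rigid and have no more coalition weights than the original weighting.

\begin{thm}\label{thm:main}
Let $a$ be a weighting with $D=D(a)$ and $d=d(a)$. There is an equivalent weighting $b\in\mathbb N^N$ with
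\[b_N\le(300\sqrt d)^d\,D.\]
In particular, a game with a monotone representation $(f,a)$ has a monotone linear representation of at most this total weight. If $a$ is integral, $b$ can be calculated in time polynomial in $n$, $D$ and $\log a_N$.
\end{thm}
\begin{proof}
Consider the rational polyhedral cone
\[\mathcal C=\{x\in\mathbb R^N\ |\ x_S\le x_T\text{ whenever }a_S\le a_T\}.\]
It contains $a$, and it is pointed because it lies in the nonnegative orthant. If $x\in\mathcal C$, then $a_S=a_T$ implies $x_S=x_T$. Therefore $D(x)\le D$ and $d(x)\le d$ for every nonzero $x\in\mathcal C$. The relations of Remark \ref{rem:span} hold throughout $\mathcal C$, so $\dim\mathcal C\le d$.

By Carath\'eodory's theorem, $a=\sum_{i=1}^m\mu_ib^i$, where $m\le d$, all $\mu_i$ are positive, and each $b^i$ is the smallest nonzero integer vector on an extreme ray of $\mathcal C$. At $b^i$ there are $n-1$ linearly independent tight constraints. Their coefficient vectors are in $\{-1,0,1\}^N$, so they are relations of $b^i$. Hence $b^i$ is rigid.

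Put $b=\sum_ib^i\in\mathcal C$. If $a_S<a_T$, then $b^i_S\le b^i_T$ for all $i$, with strict inequality for at least one $i$. So $b_S<b_T$, and $b$ is equivalent to $a$. By Lemma \ref{lem:rigid} and the inequalities $d\le2^d$ and $\lceil\sqrt d\rceil\le\sqrt{2d}$,
\[b_N\le d\big(100\lceil\sqrt d\rceil\big)^dD\le(300\sqrt d)^dD.\]

For the algorithm we need a short description of $\mathcal C$. Adding the players one at a time, calculate $\Sigma(a)$ together with a coalition $R(\sigma)$ of weight $\sigma$ for each $\sigma\in\Sigma(a)$, where $R(0)=\emptyset$. Consider the $O(nD)$ constraints
\begin{itemize}
\item $x_{R(\sigma)}+x_j=x_{R(\sigma+a_j)}$ for each $j\in N$ and each weight $\sigma$ of a subset of $\{1,\dots,j-1\}$,
\item $x_{R(\sigma)}\le x_{R(\tau)}$ for consecutive elements $\sigma<\tau$ of $\Sigma(a)$.
\end{itemize}
They hold on $\mathcal C$. Conversely, the equations give $x_S=x_{R(a_S)}$ by induction on $|S|$, and then the inequalities give $x\in\mathcal C$. So we have an explicit system for the polytope $\{x\in\mathcal C\ |\ x_N=1\}$, whose dimension is at most $d-1$. The point $a/a_N$ can be written as a convex combination of at most $d$ of its vertices in polynomial time \cite[Theorem 6.5.11]{gls}. Scaling the vertices that have positive coefficients gives the vectors $b^i$.
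\end{proof}

\begin{ex}
Let $a=(1000,1001,2001,5000)$, for which $D=14$ and $d=3$. The cone $\mathcal C$ is given by $0\le x_1\le x_2$, $x_3=x_1+x_2$ and $x_4\ge2x_3$, and
\[a=(0,1,1,2)+1000\cdot(1,1,2,4)+998\cdot(0,0,0,1).\]
The algorithm returns the sum of the three rigid weightings, $b=(1,2,3,7)$.
\end{ex}

\subsection{Lower bound}
\citet{alonvu} proved that there are threshold functions of $\ell$ variables for which every integer realization has a coefficient of absolute value at least $\ell^{\ell/2}2^{-(2+o(1))\ell}$. Negating some variables turns such a function into a voting game. We use their result in the following form: there are constants $c_0>0$ and $\ell_0$ such that for every $\ell\ge\ell_0$ some weighted voting game with $\ell$ players needs total weight at least $(c_0\sqrt\ell)^\ell>1$ in every monotone linear representation.

\begin{thm}\label{thm:voting}
There is a constant $c>0$ such that for all integers $d\ge1$ and $D\ge2^d$ there is a weighted voting game with the following properties.
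\begin{itemize}
\item It has integer voting weights $a$ with $d(a)\le d$ and $D(a)\le D$.
\item Each of its monotone linear representations has total weight at least $(c\sqrt d)^dD$.
\end{itemize}
\end{thm}
\begin{proof}
If $d<\ell_0+2$, take the unanimity game of $D-1$ players with unit weights. It needs total weight $D-1\ge D/2$, which is enough if $c$ is small.

Otherwise let $\ell=d-2$, and let $u$ be a game as above, with a set $M$ of $\ell$ players, integer weights $w$ and quota $q$. It has no dictator, because a dictatorship needs total weight only $1$. Add
\[m=\lfloor D/2^\ell\rfloor-1\ge D/2^{\ell+1}\ge2\]
new players of weight $w_M+1$ each, and let the quota be $w_M+1+q$. The resulting weighting $a$ has $D(a)\le2^\ell(m+1)\le D$ and $d(a)\le\ell+1$. A coalition loses if it has no new player, and wins if it has at least two. With exactly one new player, it wins if and only if its part in $M$ wins in $u$.

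Let $b$ be integer voting weights for this game. Fixing one new player shows that the restriction of $b$ to $M$ gives voting weights for $u$. So some $p\in M$ has $b_p\ge(c_0\sqrt\ell)^\ell/\ell$. We claim that $b_i>b_p$ for every new player $i$.
\begin{itemize}
\item If $\{p\}$ loses in $u$, take another new player $i'$. Then $\{i,i'\}$ wins and $\{p,i'\}$ loses.
\item If $\{p\}$ wins in $u$, then so does $M\setminus\{p\}$, since $p$ is not a dictator. Then $(M\setminus\{p\})\cup\{i\}$ wins and $M$ loses.
\end{itemize}
The claim holds in both cases. Hence $b_N\ge mb_p\ge D(c_0\sqrt\ell)^\ell/(\ell\,2^{\ell+1})$, which is at least $(c\sqrt d)^dD$ for a suitable $c$.
\end{proof}

\begin{cor}\label{cor:loglog}
Among the games that have a monotone representation with at most $D$ coalition weights, the largest total weight needed in a monotone linear representation is
\[D^{\frac12\log\log D\pm O(1)}.\]
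\end{cor}
\begin{proof}
Since $d\le\log D$, Theorem \ref{thm:main} gives the upper bound $D^{\frac12\log\log D+10}$. For the lower bound, take $d=\lfloor\log D\rfloor$ in Theorem \ref{thm:voting}.
\end{proof}

\begin{rem}\label{rem:superpoly}
With $D=4^\ell$, the construction gives voting games with $n$ players and at most $n^2$ coalition weights, for which all integer voting weights add up to $n^{\Omega(\log\log n)}$.
\end{rem}

\section{Arbitrary representations}
If the new function need not be monotone, then it is enough to keep different coalition weights different. We may reorder them, and we may break ties.

\subsection{Reduction modulo a prime}
We use the standard hashing argument, as in \cite{akkn}. The saving comes from Lemma \ref{lem:growth}, which shows that the $D^2$ pairs of coalition weights have far fewer distinct differences.

\begin{lemma}\label{lem:prime}
Every weighting with $D$ coalition weights is equivalent to an integer weighting $a$ with the following property. For each $Q\ge1$ there is a probability distribution on primes $p=O(Q\log^2D)$ under which any two given distinct elements of $\Sigma(a)$ are congruent modulo $p$ with probability at most $1/Q$.
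\end{lemma}
\begin{proof}
By Theorem \ref{thm:main}, we can arrange that $\log a_N=O(\log^2D)$. Choose a prime $p\le P$ with probability proportional to $\log p$. A nonzero integer of absolute value at most $a_N$ is divisible by $p$ with probability at most $\log a_N/\sum_{p\le P}\log p$. The denominator is $\Omega(P)$ by Chebyshev's estimate, so some $P=O(Q\log^2D)$ is enough.
\end{proof}

\begin{thm}\label{thm:arbitrary}
Let a game with $n$ players have a representation $(f,a)$, and let $D=D(a)$ and $d=d(a)$. Then it has a linear representation, not necessarily monotone, of total weight
\[O\big(n\cdot\min\{2^dD,\ D^{\log3}\}\cdot\log^2D\big)=O(nD^{1.585}).\]
If $a$ is integral, the new weights can be calculated in time polynomial in $n$, $D$ and $\log a_N$.
\end{thm}
\begin{proof}
Passing to an equivalent weighting changes neither $D$ nor $d$, so we may assume that $a$ is as in Lemma \ref{lem:prime}. The set of differences $a_S-a_T$ is a translate of $\Sigma_2(a)$. By Lemma \ref{lem:growth}, its size $Q$ is at most $\min\{2^dD,D^{\log3}\}$. There are fewer than $Q$ nonzero differences, so some prime $p=O(Q\log^2D)$ divides none of them. We can find it by trying the primes in increasing order.

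Let $b_j\in\{0,\dots,p-1\}$ be the residue of $a_j$. Then $b_N<np$. If $b_S=b_T$, then $p$ divides $a_S-a_T$, so $a_S=a_T$. Thus $g(b_S)=f(a_S)$ defines a linear representation $(g,b)$.
\end{proof}

\subsection{Lower bound}
When all coalition weights are different, powers of two give total weight $D-1$. One might hope that total weight $n^{O(1)}D$ is always enough. We disprove this using many copies of the weighting
\[\alpha=(3,4,5,6,7),\qquad\Sigma(\alpha)=\{0\}\cup\{3,4,\dots,22\}\cup\{25\}.\]
It has only $22$ coalition weights, but their differences include all differences of the $23$ numbers $0,\dots,22$. We want to conclude that each copy costs a factor larger than $22$. The difficulty is that a new representation need not respect the relations of $\alpha$. We overcome it with a nonnegative trigonometric polynomial, following the linear programming method of \citet{delsarte}.

\begin{lemma}\label{lem:trig}
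There are real numbers $\gamma(\delta)\ge0$, indexed by $\delta\in\{-1,0,1\}^5$, such that
\[G(\theta)=\sum_\delta\gamma(\delta)e^{2\pi i\,\delta\cdot\theta}\]
is real and nonnegative on $(\mathbb R/\mathbb Z)^5$, and the sum $I(G)=\sum_{\alpha\cdot\delta=0}\gamma(\delta)$ satisfies $G(0)>22\,I(G)>0$.
\end{lemma}
\begin{proof}
We construct $G$ from three real trigonometric polynomials with real coefficients and frequencies in $\{-1,0,1\}^5$. For any such polynomial $H$ we have $I(H)=\int_0^1H(x\alpha)\,dx$. Put $\Lambda(H)=H(0)-22\,I(H)$, which is linear in $H$.

First, let $1/\mu(S)$ be the number of coalitions of weight $\alpha_S$, and let
\[G_0(\theta)=\Big|\sum_S\mu(S)e^{2\pi i\,\theta_S}\Big|^2.\]
This function is nonnegative and all of its $3^5$ coefficients are positive. As $G_0(x\alpha)=|\sum_{\sigma\in\Sigma(\alpha)}e^{2\pi i\sigma x}|^2$, we have $G_0(0)=22^2$ and $I(G_0)=22$. Hence $\Lambda(G_0)=0$.

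Second, let $\rho^1,\dots,\rho^4$ be the relations
\[3+6=4+5,\qquad4+7=5+6,\qquad3+7=4+6,\qquad3+4=7,\]
and let $G_1(\theta)=\sum_{r=1}^4\big(1-\cos(2\pi\rho^r\cdot\theta)\big)\ge0$. It vanishes on the circle $\Gamma=\{x\alpha\ |\ x\in\mathbb R/\mathbb Z\}$, so $I(G_1)=\Lambda(G_1)=0$. It vanishes nowhere else. Indeed, index the coordinates by $3,\dots,7$. At a zero of $G_1$, the first three relations force all differences $\theta_{j+1}-\theta_j$ to have a common value $x\in\mathbb R/\mathbb Z$. The last one gives $\theta_3=\theta_7-\theta_4=3x$, so $\theta=x\alpha$.

Third, for $1\le r\le22$ choose $\delta^r\in\{-1,0,1\}^5$ with $\alpha\cdot\delta^r=r$, and let
\[G_2(\theta)=24+2\sum_{r=1}^{22}(23-r)\cos(2\pi\delta^r\cdot\theta).\]
Then $G_2(x\alpha)=1+|\sum_{r=0}^{22}e^{2\pi irx}|^2\ge1$. We have $G_2(0)=530$ and $I(G_2)=24$, so $\Lambda(G_2)=2$.

The function $G_2$ is positive on an open set containing $\Gamma$. On the compact complement of this set, $G_1$ is bounded away from zero. Therefore $G_2+C_1G_1\ge0$ everywhere if $C_1$ is large. For large $C_0$, all coefficients of
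\[G=G_2+C_1G_1+C_0G_0\ge0\]
are nonnegative as well. Finally, $\Lambda(G)=2$ and $I(G)=24+22C_0>0$.
\end{proof}

\begin{thm}\label{thm:gap}
There is an $\varepsilon>0$ such that for every integer $t\ge1$ some additive game with $5t$ players has a linear representation with $D=22^t$ coalition weights, while each of its linear representations has total weight at least $D^{1+\varepsilon}-1$.
\end{thm}
\begin{proof}
Divide the players into blocks of five, numbered $s=0,\dots,t-1$, and write $x^{(s)}$ for the part of a vector $x$ in block $s$. Let $a^{(s)}=26^s\alpha$ and $v(S)=a_S$. The digits of $a_S$ in base $26$ are the $\alpha$-weights of the parts of $S$ in the blocks, so $D(a)=22^t$.

Let $(g,b)$ be any linear representation of $v$. Suppose that $\delta\in\{-1,0,1\}^N$ and $b\cdot\delta=0$. The coalitions $\{j\ |\ \delta_j=1\}$ and $\{j\ |\ \delta_j=-1\}$ have the same value, and comparing digits gives
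\begin{equation}\label{eq:blocks}
\alpha\cdot\delta^{(s)}=0\qquad\text{for every }s.
\end{equation}
Put $M=b_N+1$ and take $G$ from Lemma \ref{lem:trig}. For $\delta\in\{-1,0,1\}^N$, the number $b\cdot\delta$ is divisible by $M$ only if it is zero. Consequently
\[\frac{G(0)^t}M\le\frac1M\sum_{r=0}^{M-1}\prod_sG\Big(\frac rM\,b^{(s)}\Big)=\sum_{\substack{\delta\in\{-1,0,1\}^N\\b\cdot\delta=0}}\ \prod_s\gamma(\delta^{(s)})\le I(G)^t.\]
The first inequality uses $G\ge0$, and the last one uses $\gamma\ge0$ and \eqref{eq:blocks}. Define $\varepsilon>0$ by $G(0)/I(G)=22^{1+\varepsilon}$. Then $M\ge D^{1+\varepsilon}$.
\end{proof}

\begin{rem}
In these games $d\le n=5t$. So the factor $2^d$ in Theorem \ref{thm:arbitrary} cannot be replaced by $2^{o(d)}$, even at the price of any fixed power of $n$.
\end{rem}

\section{Summary and possible extensions}
By Theorem \ref{thm:arbitrary}, a family of games has representations with polynomially many coalition weights if and only if it has linear representations of polynomial total weight. In this sense, the sparse version of the algorithm in \cite{illes} is polynomial for the same games as the original one, once we allow a change of weights. By Theorem \ref{thm:gap}, its table can still be smaller by a fixed power of $D$. The equivalence fails if only voting weights are allowed (Remark \ref{rem:superpoly}), and Corollary \ref{cor:loglog} gives the size of the loss. The best exponent for arbitrary functions, which lies between $1+\varepsilon$ and $\log3$, remains open.

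\subsection{Sums of games}
The Shapley value is additive, so for its calculation we may also split a game into summands, possibly with negative values. This removes the obstruction of Theorem \ref{thm:gap}. The argument follows the multilevel hashing of \citet{broder}.

\begin{thm}
A game with $n$ players that has a representation with $D$ coalition weights is the sum of at most $1+\log\log(2D)$ games, each having a linear representation of total weight $O(nD\log^2D)$.
\end{thm}
\begin{proof}
Let $(f,a)$ be a representation with $a$ as in Lemma \ref{lem:prime}, and take $Q=2D$. Put $R_0=\Sigma(a)$. Given $R_{i-1}$ and a prime $p_i$, let $R_i$ consist of the elements of $R_{i-1}$ that are congruent modulo $p_i$ to another element of $R_{i-1}$. By averaging, we can choose $p_i=O(D\log^2D)$ with $|R_i|\le|R_{i-1}|^2/(2D)$. Then $|R_i|\le2D\cdot2^{-2^i}$, so $R_s=\emptyset$ for $s=1+\lfloor\log\log(2D)\rfloor$.

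For $i=s,\dots,1$ we define a $p_i$-periodic function $g_i$ such that $g_i+\dots+g_s=f$ on $R_{i-1}$. An element of $R_{i-1}\setminus R_i$ shares its residue class with no other element of $R_{i-1}$, so we can give $g_i$ the required value on that class. On all other classes we let $g_i=0$, which preserves the identity on $R_i$. In the end $\sum_ig_i=f$ on $\Sigma(a)$, and in particular $\sum_ig_i(0)=0$. Thus the games $v_i(S)=g_i(a_S)-g_i(0)$ add up to the given game. We omit those that are zero, and represent each remaining $v_i$ by the residues of the weights modulo $p_i$.
\end{proof}

\subsection{Limitations}
Theorem \ref{thm:main} keeps the function $f$ monotone. The following examples show that it cannot be extended to convexity, and that it is not enough to assume that the game itself is monotone.

\begin{ex}[convex functions]
The additive game with two players of values $m$ and $m+1$ has a representation with $D=4$ and a linear function. Let $(g,b)$ be a linear representation of it with $g$ convex. As $g(0)=0$, we have $g(b_j)\le(b_j/b_N)\,g(b_N)$ for $j=1,2$. Additivity forces equality in both cases. So $b_1/b_N=m/(2m+1)$ and $b_N\ge2m+1$, which is not bounded in terms of $n$ and $D$.
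\end{ex}

\begin{ex}[monotone games]
\citet{long} showed that threshold functions can need exponential weights even on small coalitions. Here is a simple instance of this phenomenon. Take $t$ groups of three players, so $n=3t$. Give each member of group $j$ $(1\le j\le t)$ the weight $4\cdot3^t+(-3)^j$, and let the quota be $12\cdot3^t$. Coalitions of at most two players lose, and those of at least four win.

Consider any integer voting weights $b$ and integer quota $q$ for this game, and let $s_j$ be the weight of group $j$ minus $q$. Group $j$ wins exactly when $j$ is even. A triple with two members from group $j$ and one from group $j+1$ wins exactly when $j$ is odd, and the average of $b_S-q$ over these triples is $(2s_j+s_{j+1})/3$. It follows that $s_1\le-1$ and $|s_{j+1}|\ge2|s_j|$. Hence $b_N\ge|s_t|\ge2^{t-1}$.

On the other hand, \citet{bose} give positive integers $c_1,\dots,c_n=O(n^3)$ such that different triples have different sums. Let $a_j=C+c_j$ with $C=1+3\max_jc_j$. Then $a_S$ tells us whether $|S|\le2$, $|S|=3$ or $|S|\ge4$, and in the middle case it determines $S$. So this voting game has a linear representation of total weight $O(n^4)$, although all its monotone linear representations have exponential total weight.
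\end{ex}

\end{document}
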